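\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\brho}{\bm{\varrho}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\title{Second-Order Accuracy of the Monge-like Ansatz,\\ Uniformly in the Number of Electrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Monge-like ansatz turns multimarginal optimal transport with Coulomb cost, for $N$ electrons on a mesh of $K$ elements, into an optimization problem over $N-1$ transport polytopes. It is used in two and three dimensions, where Monge solutions need not exist. We ask how fine the mesh must be, relative to $N$, for this problem to give the correct energy. For Lipschitz densities bounded away from zero on a square or cube, and quasi-uniform meshes, we prove that the error is at most a constant times $(N/K)^{2/d}$ on the scale $N^{1+1/d}$ of the indirect energy. The constant does not depend on $N$, and nothing is assumed about the optimal plans. A bounded number of elements per electron therefore suffices for any fixed relative accuracy. In three dimensions we show that this rate is sharp, and that on equimass meshes the part of the error due to the ansatz is smaller by a further factor $N^{-1/2}$. We also prove feasibility and an error bound when the matrix variables are restricted to sampled entries.
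\end{abstract}

\section{Introduction}

The object of this paper is the following multi-block optimization problem over transport polytopes:
\begin{equation}\label{eq:ML}
\begin{array}{rl}
E_\beta:=\min & \displaystyle\frac1N\Big[\sum_{i=2}^N\inner{Y_i,\mathsf G+\beta\Lambda^{-1}}+\sum_{2\le i<j\le N}\inner{Y_i,\Lambda^{-1}Y_j\mathsf G+\beta\Lambda^{-2}Y_j}\Big],\\[4mm]
\mathrm{s.t.} & Y_i\in\calU(\brho,\brho),\quad i=2,\ldots,N.
\end{array}
\end{equation}
Here $\rho$ is a density of integer mass $N\ge2$ on a domain $\Omega\subseteq\R^d$. The domain is divided into elements $e_1,\ldots,e_K$ with masses $\varrho_k:=\int_{e_k}\rho$ and barycenters $\bd_k$. The polytope $\calU(\mathbf a,\mathbf b)$ consists of the nonnegative matrices with row sums $\mathbf a$ and column sums $\mathbf b$. The matrix $\mathsf G$ has zero diagonal and off-diagonal entries $|\bd_k-\bd_l|^{-1}$, $\Lambda:=\mathrm{Diag}(\brho)$, and $\beta$ penalizes the presence of two electrons in one element. Up to the factor $1/N$, this is the problem that Hu, Li, Liu, and Meng \cite{HLLM} solve by sampling-based block methods, following \cite{HCL}. It is meant to approximate the multimarginal optimal transport problem (MMOT) of strictly correlated electrons \cite{BDG,CFK},
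\begin{equation}\label{eq:MMOT}
E^\star:=\min_\pi\int c\dd\pi,\qquad c(x):=\sum_{1\le i<j\le N}\frac1{|x_i-x_j|},
\end{equation}
where $\pi$ ranges over the probability measures on $\Omega^N$ with all marginals equal to $\rho/N$.

Two approximations separate \eqref{eq:ML} from \eqref{eq:MMOT}. Placing the electrons at the barycenters gives a linear program with exponentially many variables. The \emph{Monge-like ansatz} then requires electrons $2,\ldots,N$ to be conditionally independent given the first. The usual motivation for the ansatz is that it includes the Monge plans, in which the first electron determines the others. Such plans are optimal for $N=2$ \cite{CFK} and for $d=1$ \cite{CDD}. In general their costs approach $E^\star$ \cite{CD}, but for $d\ge2$ the minimum need not be attained by them \cite{OAI}. On finite state spaces even the two optimal values can differ \cite{Fri}. For the quadratic cost with three marginals, Emami and Pass \cite{EP} observe numerically that the difference is small and suggest quantifying it.

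The available approximation results do not give the error of \eqref{eq:ML}. The derivation in \cite[Appendix A]{HCL} is a first-order consistency calculation for fixed couplings. Sparse formulations with guarantees \cite{ACEL,FV} let the weights of the configurations vary, whereas in \eqref{eq:ML} the mesh prescribes them. For $K$ equally weighted configurations with penalized marginals, Cances, M\'erigot, and Nenna \cite{CMN} prove rates for H\"older costs. Their rates are no better than $K^{-1/D}$, where $D$ is the box dimension of the support of an optimal plan, and the general a priori bound on $D$ grows linearly with $N$. We know of no convergence rate for $E_\beta$ with $d\ge2$, even for fixed $N\ge3$.

There is also the dependence on $N$. The appeal of \eqref{eq:ML} is that its size is linear in $N$, and the scalability tests in \cite{HLLM} vary $K$ and $N$ separately. This advantage would be lost if the ansatz forced $K$ to grow rapidly with $N$. We therefore ask: \emph{how many elements per electron does the Monge-like ansatz need?}

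\subsection{Contributions and organization}

Let $\Omega=[0,1]^d$ with $d\in\{2,3\}$. The leading part of $E^\star$ is the explicit Hartree energy, of order $N^2$. The quantity one wants to compute is the remainder, the indirect energy, which is of order $N^{1+1/d}$ \cite{CP1,LO}. For densities satisfying Assumption \ref{ass} below, quasi-uniform meshes, and sufficiently large $K/N$ and $\beta$, we prove
\[
|E_\beta-E^\star|\le C\,N^{1+1/d}\,(N/K)^{2/d},
\]
with $C$ independent of $N$ and $K$ (Theorem \ref{thm:main}). The elements may have unequal masses.

Three further results complete this estimate. For $d=3$ the rate is attained, already by the full linear program (Theorem \ref{thm:sharp}). For $d=3$ and equimass meshes, the gap between the ansatz and the linear program is smaller by a factor $N^{-1/2}$ (Theorem \ref{thm:gap}). Finally, the estimate holds with a larger effective mesh size when each block is restricted to Poisson-sampled entries as in \cite{HLLM} (Theorem \ref{thm:sample}). All of these results concern global optimal values. We make no claim that a local solver attains them.

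Section \ref{sec:prelim} collects notation and known tools. Section \ref{sec:construct} describes the feasible points used for the upper bounds. Section \ref{sec:results} states the results, which are proved in the appendices, and section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We regard $\Omega=[0,1]^d$ as a subset of $\R^3$, lying in a plane if $d=2$. Balls $B_r(z)$, convolutions, and harmonic functions refer to $\R^3$ unless stated otherwise. We write
\[
G(z):=1/|z|,\qquad G_\alpha:=\min\{G,1/\alpha\},\qquad c_\alpha(x):=\sum_{i<j}G_\alpha(x_i-x_j),\qquad \ell:=N^{-1/d}.
\]
Thus $\ell$ is the typical distance between neighboring electrons. A \emph{mesh of size $h$} is a partition of $\Omega$ into Borel sets of positive volume and diameter at most $h$, with distinct barycenters. We put $\rho_h:=\sum_k\varrho_k\delta_{\bd_k}$ and $\bar\varrho:=\max_k\varrho_k$. For two measures of equal mass, $W_\infty(\mu,\mu')\le r$ means that they have a coupling concentrated on pairs at distance at most $r$. The letters $C,C_0,C_1,\ldots$ denote positive constants depending only on the parameter $q$ of Assumption \ref{ass}. The value of $C$ may change from line to line.

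\subsection{Probabilistic form of the ansatz}\label{subsec:prob}

Given a feasible point of \eqref{eq:ML}, draw $l_1=k$ with probability $\varrho_k/N$. Then draw $l_2,\ldots,l_N$ independently, with $\PP(l_i=l\mid l_1=k)=(Y_i)_{kl}/\varrho_k$. Each $\bd_{l_i}$ has law $\rho_h/N$. The objective of \eqref{eq:ML} is the expected sum over pairs $i<j$ of
\[
G(\bd_{l_i}-\bd_{l_j})\quad\text{if } l_i\ne l_j,\qquad\qquad \beta/\varrho_{l_1}\quad\text{if } l_i=l_j.
\]
We allow $\beta=\infty$, which forbids collisions and gives the constrained model of \cite{HCL,HLLM}. Let $E_\LP$ be the value of \eqref{eq:MMOT} with $\rho_h$ in place of $\rho$. Then $E_\beta\le E_\infty$ and $E_\LP\le E_\infty$.

\subsection{Kantorovich potentials}\label{subsec:dual}

Since $\rho$ has no atoms, \cite[Theorems 2.6, 3.4, and 3.6, with Lemma 3.3]{BCD} provide an $\alpha>0$ and a bounded Lipschitz function $u$ on $\R^3$ such that
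\begin{equation}\label{eq:dual}
\int u\dd\rho=E^\star,\qquad u(y)=\inf_{y_2,\ldots,y_N\in\R^3}\Big\{c_\alpha(y,y_2,\ldots,y_N)-\sum_{j\ge2}u(y_j)\Big\}\quad(y\in\R^3).
\end{equation}
As Lelotte \cite{Lel} observed, $u$ is the potential of a positive charge:
\begin{equation}\label{eq:charge}
u=u_\infty+G*\sigma,\qquad\sigma\ge0,\qquad\sigma(\R^3)\le N-1,\qquad \lim_{|y|\to\infty}u(y)=u_\infty.
\end{equation}
We recall the argument, since it also covers planar $\rho$. The function $u$ is a continuous infimum of superharmonic functions, so it is superharmonic. Let $u_\infty$ be the infimum of $c_\alpha(y_2,\ldots,y_N)-\sum_{j\ge2}u(y_j)$. For every $\varepsilon>0$ there are points $y_j$ with $u_\infty\le u\le u_\infty+\varepsilon+\sum_{j\ge2}G(\cdot-y_j)$. Hence $u\to u_\infty$ at infinity, and the mean of $u-u_\infty$ over any sphere of radius $R$ is at most $(N-1)/R$. The Riesz decomposition gives \eqref{eq:charge}.

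Fix a symmetric optimal plan $\pi$ for \eqref{eq:MMOT}, with support $\Gamma$, and define
\[
g(y):=c(y)-\sum_{i=1}^Nu(y_i),\qquad L_h:=\int u\dd\rho_h.
\]
The function $g$ is nonnegative and lower semicontinuous on $(\R^3)^N$ and vanishes $\pi$-almost everywhere, so it vanishes on $\Gamma$. The set $\Gamma$ is compact and invariant under permutations. When $\rho>0$ on $\Omega$, every point of $\Omega$ is a coordinate of some $x\in\Gamma$. Any plan with marginals $\rho_h/N$ has cost
\begin{equation}\label{eq:excess}
\E\,c=L_h+\E\,g.
\end{equation}

\subsection{Jellium and vector balancing}\label{subsec:tools}

Theorem \ref{thm:sharp} uses the equality of the jellium and uniform electron gas energies \cite{CP2,LLS}. After scaling to the unit cube it reads as follows. If $d=3$, $\rho\equiv N$, and $D:=\frac12\int(G*\rho)\dd\rho$, then
\begin{equation}\label{eq:jellium}
\min_{x\in\Omega^N}\Big\{c(x)-\sum_i(G*\rho)(x_i)+D\Big\}=E^\star-D+o(N^{4/3})\qquad(N\to\infty).
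\end{equation}

Theorem \ref{thm:gap} uses the Koml\'os bound, proved by Guo, Fang, and Lu \cite{GFL}; see \cite{KL} for another proof. It states that for any vectors $v_1,\ldots,v_n$ of Euclidean norm at most $1$, in any dimension, there are signs with $\|\sum_s\pm v_s\|_\infty\le3\sqrt{2\pi}$. Theorems \ref{thm:main} and \ref{thm:sample} use neither of these results.

\section{Construction of feasible points}\label{sec:construct}

We do not try to approximate $\pi$ itself. By \eqref{eq:excess}, it is enough to find a feasible point whose configurations stay near $\Gamma$, where $g$ is small. Only the $d$-dimensional marginals have to be reproduced, which is why the dimension of $\Gamma$ plays no role.

Let $h\le1$, and let $J$ be the integer with $h/2<2^{-J}\le h$. For $0\le j\le J$, let $\calD_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{j-J}$. Put $b:=3/2$ if $d=2$ and $b:=3$ if $d=3$. For a signed measure $\xi$ on $\Omega$, define
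\[
\Phi(\xi):=\big(b^{-j}\xi(Q)\big)_{0\le j\le J,\ Q\in\calD_j},\qquad\|\xi\|_*:=\|\Phi(\xi)\|_\infty.
\]
Note that $\|\Phi(\delta_y)\|_1\le3$ for every $y\in\Omega$. The construction has three steps.

\begin{enumerate}[label=(\arabic*)]
\item \emph{Selection.} For each row $k$, choose one configuration $x^k\in\Gamma$ with $x_1^k\in e_k$. This is done so that the weighted density of all the remaining electrons, ignoring their labels, is within $O(\bar\varrho)$ of $\rho$ in $\|\cdot\|_*$.
\item \emph{Relabeling.} Permute electrons $2,\ldots,N$ within each $x^k$ so that every single measure $\sum_k\varrho_k\delta_{x_i^k}$ is within $O(\bar\varrho)$ of $\rho$. The labels are assigned by repeated halving, which keeps the constant independent of $N$.
\item \emph{Local correction.} Let $Y_i$ be a coupling of $\sum_k\varrho_k\delta_{x_i^k}$ with $\rho_h$ that moves no mass farther than $O(h)$.
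\end{enumerate}

Step (1) uses the rounding method of Beck and Fiala \cite{BF}, and step (2) adapts the recursive coloring of Doerr and Srivastav \cite{DS}. Step (3) rests on the relation between discrepancy and bounded displacement \cite{Lac,ST}. The analytic part of the proof shows that step (3) causes no collisions and costs $O(\ell^{-3}h^2)$ per electron on average.

\section{Error analysis}\label{sec:results}

\begin{assumption}\label{ass}
We have $d\in\{2,3\}$ and $\Omega=[0,1]^d$. For some $q\ge1$, the probability density $\rho/N$ is $q$-Lipschitz on $\Omega$ and satisfies $q^{-1}\le\rho/N\le q$.
\end{assumption}

The two-sided bound is a continuous counterpart of the comparability of masses assumed in \cite[Assumption 2 (ii)]{HLLM}. The following theorem is our main result. It is proved in Appendices \ref{app:potential} and \ref{app:round}.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds. There are constants $C_0$ and $C$, depending only on $q$, such that for every $N\ge2$, every mesh of size $h\le\ell/C_0$, and every $\beta\in[C_0\bar\varrho/\ell,\infty]$,
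\[
|E_\beta-E^\star|+|E_\LP-E^\star|\le C\,N^{1+1/d}\,(h/\ell)^2.
\]
\end{theorem}

\begin{remark}
If $h\asymp K^{-1/d}$, then $K=O(N\varepsilon^{-d/2})$ elements give an error of at most $\varepsilon N^{1+1/d}$, for $0<\varepsilon\le1$. The choice $\beta=1$ of \cite{HLLM} is admissible once $K\ge CN^{1+1/d}$. On an equimass mesh the minimum in \eqref{eq:ML} is attained at scaled permutation matrices, because the objective is affine in each block. In that case the theorem also bounds the error of the discrete Monge ansatz.
\end{remark}

The next theorem shows that, for $d=3$, neither the power of $h$ nor that of $N$ can be improved. Its proof, and that of Theorem \ref{thm:gap}, is in Appendix \ref{app:3d}.

\begin{theorem}\label{thm:sharp}
Let $d=3$ and $\rho\equiv N$, and let the mesh consist of $K\ge N$ congruent cubes. If $N\to\infty$ with $K/N$ bounded, then
\[
\liminf\frac{E_\infty-E^\star}{N^{4/3}(N/K)^{2/3}}\ge\liminf\frac{E_\LP-E^\star}{N^{4/3}(N/K)^{2/3}}\ge\frac\pi6.
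\]
\end{theorem}

For $K=N$, the constant $\pi/6$ is the energy shift of the simple cubic lattice found by Lewin and Lieb \cite{LL}. The lower bound comes from the mesh alone. The additional error caused by the ansatz is of lower order.

\begin{theorem}\label{thm:gap}
Suppose that Assumption \ref{ass} holds with $d=3$. There are constants $C_0$ and $C$, depending only on $q$, such that for every mesh of size $h\le\ell/C_0$ with $Kh^3\le q$ and $\varrho_1=\cdots=\varrho_K$,
\[
0\le E_\infty-E_\LP\le\frac{C}{\sqrt N}\,N^{4/3}(N/K)^{2/3}.
\]
\end{theorem}

Thus, in the setting of Theorem \ref{thm:sharp} with $K/N$ large enough, the ansatz accounts for a fraction $O(N^{-1/2})$ of the total error.

We finally consider sampled supports. The following theorem is proved in Appendix \ref{app:sample}.

\begin{theorem}\label{thm:sample}
Suppose that Assumption \ref{ass} holds. In each block, retain the entries independently, each with probability at least $p\in(0,1]$, and constrain the other entries to be zero. Put
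\[
H:=h\,\big(p^{-1}\log(eK)\big)^{1/d}.
\]
There are constants $C_0$ and $C$, depending only on $q$, with the following property. If $H\le\ell/C_0$ and $\beta\in[C_0\bar\varrho/\ell,\infty]$, then with probability at least $1-1/K$ the restricted problem \eqref{eq:ML} is feasible and its value $\widehat E_\beta$ satisfies
\[
|\widehat E_\beta-E^\star|\le C\,N^{1+1/d}\,(H/\ell)^2.
\]
\end{theorem}

\begin{remark}
The method S-KLALM of \cite{HLLM} samples its supports once, with a budget $n_s\le K^2$ per block and an interpolation factor $\gamma$. For fixed $\gamma<1$ on a uniform grid, its sampling rule allows $p\asymp n_s/K^2$. Theorem \ref{thm:sample} then applies when $n_s$ exceeds a constant multiple of $NK\log K$, and gives the relative error $O\big((NK\log K/n_s)^{2/d}\big)$. In \cite{HLLM}, feasibility after sampling is assumed.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

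Under Assumption \ref{ass}, the Monge-like ansatz gives a second-order approximation of the Coulomb MMOT whether or not a Monge solution exists. The number of elements it needs is linear in the number of electrons. For the uniform density on cubic meshes in three dimensions, the full linear program needs the same order.

Several questions remain. We have not shown that the rate is sharp for $d=2$, nor that the bounds of Theorems \ref{thm:gap} and \ref{thm:sample} are sharp. Our constants depend on the ratio $\max\rho/\min\rho$, which is large for the Gaussian densities simulated in \cite{HLLM}. Local versions of the estimates would be needed to remove this dependence. Finally, our feasible points are built from an optimal plan, so they do not provide an algorithm for \eqref{eq:ML}.

\appendix

\section{Estimates for the Kantorovich potential}\label{app:potential}

Assumption \ref{ass} is in force in all appendices. For $x\in\Gamma$, put
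\[
\nu_x:=\sum_i\delta_{x_i},\qquad V_i:=\sum_{j\ne i}G(\cdot-x_j),\qquad g_i(y):=g(x_1,\ldots,x_{i-1},y,x_{i+1},\ldots,x_N).
\]
Then $g_i=V_i-u+\mathrm{const}$, $g_i\ge0$ on $\R^3$, and $g_i(x_i)=0$.

We need to control $u$ and the distances between electrons at the scale $\ell$. The bounds in \cite{BCD,CDS} lose powers of $N$, so we prove what we need. We begin with two facts about a ball. The first is the uniform Hopf lemma; compare \cite{BC}.

\begin{lemma}\label{lem:ball}
Let $B=B_1(z)$ and $\tau(y):=1-|y-z|^2$, and let $G_B$ be the Green function of $B$ with singularity $G$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $S\ge0$ is superharmonic in $B$, then $\tau(y)\int_BS\le CS(y)$ for all $y\in B$.
\item If a measure $\mu$ gives mass at most $As^2$ to every ball of radius $s\le2$, then
\[
\int_BG_B(y',y)\,\tau(y')^{-1/2}\dd\mu(y')\le CA\,\tau(y)^{1/2}\qquad(y\in B).
\]
\end{enumerate}
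\end{lemma}

\begin{proof}
With $s=|y-y'|$, we have $G_B(y,y')=s^{-1}-(s^2+\tau(y)\tau(y'))^{-1/2}$ and $s^2+\tau(y)\tau(y')\le4$. Therefore
\[
\frac{\tau(y)\tau(y')}{16}\le G_B(y,y')\le\min\Big\{\frac1s,\frac{\tau(y)\tau(y')}{2s^3}\Big\}.
\]
In (i), $S$ is the sum of a nonnegative harmonic function and a Green potential. Harnack's inequality handles the former. The lower bound above, together with $\int_BG_B(\cdot,y')=\frac{2\pi}3\tau(y')$, handles the latter.

For (ii), note that $|\tau(y)-\tau(y')|\le2s$. If $s<\tau(y)/4$, the integrand is at most $C\tau(y)^{-1/2}s^{-1}$. Otherwise $\tau(y')\le6s$, and the integrand is at most $C\tau(y)s^{-5/2}$. Summing over dyadic shells around $y$ gives $CA\tau(y)^{1/2}$ in both ranges.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $\kappa$ be the uniform probability measure on $B_{2\ell}(0)$, and let $a:=u-u*\kappa$. Then
\begin{equation}\label{eq:abound}
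0\le a\le C/\ell\ \text{ on }\R^3,\qquad (g_i*\kappa)(x_i)\le C/\ell\ \text{ for all }x\in\Gamma\text{ and all }i.
\end{equation}
Moreover, there is a $\delta\in[\ell/C,\ell]$ such that
\begin{equation}\label{eq:trunc}
c_\delta(y)\ge\sum_iu(y_i)\qquad\text{for all }y\in(\R^3)^N.
\end{equation}
In particular, $|x_i-x_j|\ge\delta$ for $x\in\Gamma$ and $i\ne j$.
\end{lemma}

\begin{proof}
Dilate so that $\ell=1$. The density is then at most $q$, so $\rho(B_s(y))\le Cs^2$ for $s\le2$ in both dimensions. The kernel $\widetilde G:=G-G*\kappa$ satisfies $0\le\widetilde G\le G\mathbf 1_{B_2(0)}$, and $a=\widetilde G*\sigma\ge0$. Since $g_i(x_i)=0$,
\begin{equation}\label{eq:gia}
(g_i*\kappa)(x_i)=a(x_i)-\sum_{j\ne i}\widetilde G(x_i-x_j)\le a(x_i).
\end{equation}

For $x\in\Gamma$, the $N$ functions $g_i+G(\cdot-x_i)$ differ by constants. Their minimum $\Psi_x$ therefore satisfies
\[
0\le\Psi_x\le g_i+G(\cdot-x_i)\ \text{ for all } i,\qquad \Psi_x=G*(\nu_x-\sigma)+\lambda_x,
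\]
where $\lambda_x$ is continuous in $x\in\Gamma$. Let $\chi$ be the probability density proportional to $(1-|y|^2)_+^{1/2}$, and let $s_0:=\sup G*\chi$. With $\E$ denoting expectation over $x\sim\pi$, set
\[
w_x:=(\Psi_x*\chi-s_0)_+,\qquad M:=\sup_{x\in\Gamma}\sup_{\R^3}w_x<\infty,\qquad F:=\E\,w_x^2.
\]
Note that $w_x\le g_i*\chi$ for every $i$.

\emph{Step 1: maxima are attained.} The function $\Psi_x*\chi$ tends to $\lambda_x$ at infinity. Since $\sigma(\R^3)\le N-1$, its mean over a large sphere $\partial B_R(0)$ is at least $\lambda_x+1/R$. Its maximizers therefore form a nonempty compact set. The same holds for $F$ unless $F\equiv0$. Indeed, $F$ tends to $\E(\lambda_x-s_0)_+^2$ at infinity, and by Jensen's inequality its mean over $\partial B_R(0)$ is at least $\E(\lambda_x+1/R-s_0)_+^2$. This exceeds the limit whenever the limit is positive. By the strong maximum principle, a function with a nonempty compact set of maximizers cannot be subharmonic in a neighborhood of that set.

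\emph{Step 2: $M\le C\sup a$.} The function $\Psi_x*\chi$ is subharmonic outside the closed unit balls around the $x_i$. By Step 1, it has a maximizer $z$ with $|z-x_i|\le1$ for some $i$. Since $g_i\ge0$, \eqref{eq:gia} gives
\[
w_x(z)\le(g_i*\chi)(z)\le C(g_i*\kappa)(x_i)\le C\sup a.
\]

\emph{Step 3: $F\le CM$.} Fix $z$ and use the notation of Lemma \ref{lem:ball}. Write $G_B\sigma:=\int_BG_B(\cdot,y)\dd\sigma(y)$. The function $u-G_B\sigma$ is harmonic in $B$, so $g_i+G_B\sigma$ is nonnegative and superharmonic there. If $x_i\in B$, then Lemma \ref{lem:ball} (i) at the point $x_i$ gives
\[
w_x(z)\le C\int_Bg_i\le C\,\tau(x_i)^{-1}\,G_B\sigma(x_i).
\]
Multiply by $\chi(z-x_i)$, which is a constant multiple of $\tau(x_i)^{1/2}$, and sum over the $x_i\in B$. Taking expectations and using $\E\nu_x=\rho$ and Lemma \ref{lem:ball} (ii), we obtain
\[
\E\big[w_x(z)\,(\nu_x*\chi)(z)\big]\le C\int_B\tau^{-1/2}\,G_B\sigma\dd\rho\le C_1(\sigma*\chi)(z).
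\]
By convexity of $t\mapsto(t-s_0)_+^2$, in the sense of distributions,
\[
\Delta F\ge8\pi\,\E\big[w_x\,(\sigma*\chi-\nu_x*\chi)\big]\ge8\pi\,(\sigma*\chi)\,(\E w_x-C_1).
\]
Since $F\le M\,\E w_x$, the function $F$ is subharmonic on the open set $\{F>C_1M\}$. If this set were nonempty, it would contain all maximizers of $F$, contrary to Step 1. Hence $F\le C_1M$.

\emph{Step 4: proof of \eqref{eq:abound}.} We have $\Psi_x-\Psi_x*\kappa=\widetilde G*\nu_x-a$ and $\Psi_x\ge0$. Thus
\[
a\le\widetilde G*\rho+\E\,\Psi_x*\kappa.
\]
The first term is at most $C$. The measure $\kappa$ is dominated by a constant times a fixed finite sum of translates of $\chi$. So the second term is at most $C\sup\E\,\Psi_x*\chi\le C(s_0+\sup\sqrt F)$. Steps 2 and 3 now give $M\le C\sup a\le C(1+\sqrt M)$. Hence $M$ and $\sup a$ are bounded by constants. With \eqref{eq:gia}, this proves \eqref{eq:abound}.

\emph{Step 5: proof of \eqref{eq:trunc}.} We use Lieb's averaging argument for jellium ground states; see \cite{LRY}. Let $1/\delta:=2+\sup a$ and $\tilde g(y):=c_\delta(y)-\sum_iu(y_i)$, a bounded function. Suppose that $\inf\tilde g<0$, and choose $y$ with $\tilde g(y)<\min\{0,1+\inf\tilde g\}$. Averaging over displacements of $y_i$ with law $\kappa$ gives
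\[
\sum_{j\ne i}(G_\delta-G_\delta*\kappa)(y_i-y_j)\le a(y_i)+1.
\]
All summands are nonnegative because $G_\delta$ is superharmonic, and $G_\delta*\kappa\le G*\kappa\le3/4$. Therefore $G_\delta(y_i-y_j)<1/\delta$ for all $i\ne j$. This gives $\tilde g(y)=g(y)\ge0$, a contradiction. Finally, on $\Gamma$ we have $c=\sum_iu(x_i)\le c_\delta$, which is the asserted separation.
\end{proof}

The next lemma bounds the cost of moving all electrons at once, and the quadrature error for $u$. It uses an integrated second-order bound for convex functions, as in \cite{CPT}. To obtain the right dependence on $N$, we first subtract from $u$ its average at the scale $\ell$.

\begin{lemma}\label{lem:second}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $0<r\le\delta/8$ there is a continuous function $\omega_r\ge0$ on $\Omega$ with $\int\omega_r\dd\rho\le CN\ell^{-3}r^2$ such that
\[
g(y)\le\sum_i\omega_r(x_i)\quad\text{whenever } x\in\Gamma,\ y\in\Omega^N,\ \max_i|y_i-x_i|\le r.
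\]
\item If $h\le\delta/8$, then $|L_h-E^\star|\le CN\ell^{-3}h^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta$ be a fixed smooth radial probability density, rescaled to have support in $B_{\delta/4}(0)$, and put $\bar u:=u*\theta$. Take $x\in\Gamma$ and let $\varphi_i:=g_i*\theta$. Since $V_i$ is harmonic on $B_\delta(x_i)$, we have $V_i*\theta=V_i$ on $B_{\delta/2}(x_i)$. On this smaller ball,
\begin{equation}\label{eq:local}
u-\bar u=\varphi_i-g_i,\qquad\bar u=V_i-\varphi_i+\mathrm{const},\qquad|\nabla^n\varphi_i|\le C\ell^{-1-n}\quad(n\le3).
\end{equation}
The last bound follows from $g_i\ge0$ and \eqref{eq:abound}.

\emph{Step 1: a convex function.} On $\Omega$ define $\psi(y):=C_2\ell^{-3}|y|^2-u(y)+\bar u(y)$. Choose $C_2$ so large that $P_i:=C_2\ell^{-3}|\cdot|^2-\varphi_i$ is always convex on $B_{\delta/2}(x_i)$. There $\psi=P_i+g_i$. Hence the tangent affine function $A_i$ of $P_i$ at $x_i$ supports $\psi$ locally at $x_i$, and its slope is at most $C\ell^{-3}$.

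Every point of $\Omega$ occurs as some $x_i$. A continuous function on a convex set with a local supporting affine function at every point is convex, and its local supports are then global. We extend $\psi$ to $\R^d$ as the supremum of all these affine functions. The extension is convex and $C\ell^{-3}$-Lipschitz.

Let $\psi_r(z)$ be the mean of $\psi-\psi(z)$ over the $d$-dimensional ball of radius $2r$ around $z$. If $A$ supports $\psi$ at $z$, then $\psi-A$ is nonnegative and convex and has mean $\psi_r(z)$ over that ball. Its value at $y$ is at most its mean over the ball of radius $r$ around $y$. Thus
\begin{equation}\label{eq:bregman}
0\le\psi(y)-A(y)\le2^d\psi_r(z)\qquad(y\in\R^d,\ |y-z|\le r).
\end{equation}
For $v\in\R^d$, a change of variables gives
\[
\int_\Omega\big[\psi(z+v)+\psi(z-v)-2\psi(z)\big]\dd z=\Big(\int_{\Omega+v}-\int_\Omega\Big)\big[\psi(z)-\psi(z-v)\big]\dd z\le C\ell^{-3}|v|^2.
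\]
Averaging over $|v|\le2r$, we obtain
\begin{equation}\label{eq:psir}
\int_\Omega\psi_r\le C\ell^{-3}r^2.
\end{equation}

\emph{Step 2: proof of (i).} Since $g(x)=0$,
\[
g(y)=\sum_ig_i(y_i)+\sum_{i<j}\big[G(y_i-y_j)-G(y_i-x_j)-G(x_i-y_j)+G(x_i-x_j)\big].
\]
In the first sum, $g_i(y_i)=(\psi-P_i)(y_i)\le(\psi-A_i)(y_i)\le2^d\psi_r(x_i)$.

For the second sum, let $f_i:=\theta(\cdot-y_i)-\theta(\cdot-x_i)$. Then $f_i=-\operatorname{div}Z_i$, where
\[
Z_i:=(y_i-x_i)\int_0^1\theta\big(\cdot-x_i-t(y_i-x_i)\big)\dd t.
\]
The fields $Z_i$ are supported in the disjoint balls $B_{3\delta/8}(x_i)$. By Newton's theorem, the bracket with indices $i,j$ equals $\int f_i\,(G*f_j)$. Put $f:=\sum_if_i$. Positive definiteness of $G$ and Plancherel's theorem bound the second sum by
\[
\frac12\int f\,(G*f)\le2\pi\Big\|\sum_iZ_i\Big\|_{L^2}^2\le2\pi Nr^2\|\theta\|_{L^2}^2\le CN\ell^{-3}r^2.
\]
So we may take $\omega_r:=2^d\psi_r+C\ell^{-3}r^2$. Its integral is bounded by \eqref{eq:psir} and $\rho\le qN$.

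\emph{Step 3: proof of (ii).} Points of $\Omega$ at mutual distances at least $\delta$ satisfy
\[
\sum_{j\ne i}|x_i-x_j|^{-2}\le C\ell^{-3},\qquad\sum_{j\ne i}|x_i-x_j|^{-4}\le C\ell^{-4}.
\]
By \eqref{eq:local}, we thus have $|\nabla\bar u|\le C\ell^{-3}$ and $|\nabla^3\bar u|\le C\ell^{-4}$ within distance $\delta/2$ of $\Omega$. We claim also that
\begin{equation}\label{eq:hess}
\int_\Omega|\nabla^2\bar u|\le C\ell^{-3}.
\end{equation}
For $d=2$ this holds pointwise, because $\sum_{j\ne i}|x_i-x_j|^{-3}\le C\ell^{-3}$ in the plane. For $d=3$, the kernel $G-G*\kappa$ is at least $1/(4\ell)$ on $B_\ell(0)$. So \eqref{eq:abound} gives $\sigma(B_\ell(z))\le C$ for all $z$. The function $\sigma*\theta$ is therefore bounded by $C\ell^{-3}$, and its integral is at most $N=\ell^{-3}$. By Plancherel's theorem, $\|\nabla^2\bar u\|_{L^2}=4\pi\|\sigma*\theta\|_{L^2}\le C\ell^{-3}$, which proves \eqref{eq:hess}.

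Now write $u=\bar u+C_2\ell^{-3}|\cdot|^2-\psi$, and apply Taylor's formula and \eqref{eq:bregman}. For each $z\in\Omega$, this gives an affine function with slope at most $C\ell^{-3}$ that differs from $u$, at the points of $\Omega$ within distance $h$ of $z$, by at most
\[
\eta(z):=2^d\psi_h(z)+Ch^2\big(\ell^{-3}+|\nabla^2\bar u(z)|\big).
\]
Since $\bd_k$ is the barycenter of $e_k$ and $\rho$ is $qN$-Lipschitz, $|\int_{e_k}(y-\bd_k)\dd\rho(y)|\le qNh^2|e_k|$. Hence, for every $z\in e_k$,
\[
\Big|\int_{e_k}\big(u-u(\bd_k)\big)\dd\rho\Big|\le2\varrho_k\eta(z)+CN\ell^{-3}h^2|e_k|.
\]
Average over $z\in e_k$ with respect to $\rho$ and sum over $k$. Then \eqref{eq:dual}, \eqref{eq:psir}, and \eqref{eq:hess} give (ii).
\end{proof}

\section{Accuracy of the Monge-like ansatz}\label{app:round}

We first record a version of the Beck--Fiala argument \cite{BF} with multiple choices and a cost.

\begin{lemma}\label{lem:BF}
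Consider finitely many probability spaces, indexed by $s$. On the $s$th space let $\phi_s$ be an integrable function, and let $v_s$ be a random vector in $\R^n$ that takes finitely many values and satisfies $\|v_s\|_1\le L$. Then there are points $x^s$, one in each space, such that
\[
\Big\|\sum_s\big(v_s(x^s)-\E v_s\big)\Big\|_\infty\le2L,\qquad\sum_s\phi_s(x^s)\le\sum_s\E\phi_s.
\]
\end{lemma}

\begin{proof}
For each value of $v_s$ with positive probability, choose a representative point at which $\phi_s$ is at most its conditional mean. Give it that probability as a weight. We modify the weights until all are $0$ or $1$.

Suppose that $m>0$ weights lie in $(0,1)$. They belong to at most $m/2$ spaces. Call a coordinate of $\R^n$ active if its absolute values, summed over these $m$ representatives, exceed $2L$. Fewer than $m/2$ coordinates are active. So there is a nonzero change of the $m$ weights that preserves the total weight in each space and each active coordinate of the weighted sum of vectors. Choose its sign so that the weighted cost does not increase, and move until another weight reaches $0$ or $1$. Repeat. A coordinate is unchanged while it is active, and changes by at most $2L$ in total afterwards.
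\end{proof}

\begin{lemma}\label{lem:Winf}
Let $\mu\ge0$ be a measure of mass $N$ on $\Omega$, and let $A\ge1$. If $\|\mu-\rho\|_*\le ANh^d$, then $W_\infty(\mu,\rho)\le CAh$.
\end{lemma}

\begin{proof}
Let $\xi_j$ be the function equal to $(\mu-\rho)(Q)/|Q|$ on each $Q\in\calD_j$. Then $\xi_J=0$, and $|\xi_j|\le CAN(3/8)^j$ because $b/2^d=3/8$. The function $\xi_j-\xi_{j+1}$ has mean zero on each cube of $\calD_{j+1}$. By averaging and integrating in one coordinate at a time, we write it on that cube as the divergence of a field with zero normal component on the boundary and norm at most $C2^jh\cdot AN(3/8)^j$. Summing over $j$ gives $\xi_0=\operatorname{div}Z$ with $|Z|\le CANh$ and no flux through $\partial\Omega$.

Take a partition $\calD_j$ whose cubes have side $t\in[C_3Ah,2C_3Ah]$, with $C_3$ large. If there is none, then $C_3Ah>1$ and the claim is trivial. For each cube $Q$ of this partition, $\mu(Q)-\rho(Q)$ is the outward flux of $Z$. The flux through any one face is at most $CANht^{d-1}\le\rho(Q)/(2d)$ in absolute value. Across each face, move the corresponding amount of $\rho$ in the direction opposite to the flux. Each cube gives away at most its original mass and ends with mass $\mu(Q)$. Rearranging inside the cubes gives $W_\infty(\mu,\rho)\le3t$.
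\end{proof}

\begin{lemma}\label{lem:select}
There is a constant $C_4$ such that, for every continuous $\omega$ on $\Omega$, one can find $x^1,\ldots,x^K\in\Gamma$ and $Y_2,\ldots,Y_N\in\calU(\brho,\brho)$ with
\[
x_1^k\in e_k,\qquad (Y_i)_{kl}>0\ \Rightarrow\ |\bd_l-x_i^k|\le C_4h,\qquad\frac1N\sum_k\varrho_k\sum_{i=1}^N\omega(x_i^k)\le\int\omega\dd\rho.
\]
\end{lemma}

\begin{proof}
A \emph{family of size $n$} is a list $\mathcal A=(A_1,\ldots,A_K)$ of $n$-point subsets of $\Omega$. It has the associated measure
\[
\mu_{\mathcal A}:=\frac1n\sum_k\varrho_k\sum_{y\in A_k}\delta_y,
\]
of mass $N$.

\emph{Selection.} Apply Lemma \ref{lem:BF} to the spaces $\{x\in\Gamma:x_1\in e_k\}$ with the conditional laws of $\pi$, and with
\[
v_k(x):=\frac{\varrho_k}{N-1}\sum_{i\ge2}\Phi(\delta_{x_i}),\qquad\phi_k(x):=\varrho_k\sum_{i=1}^N\omega(x_i).
\]
Here $\|v_k\|_1\le3\bar\varrho$, $\sum_k\E v_k=\Phi(\rho)$, and $\sum_k\E\phi_k=N\int\omega\dd\rho$. We obtain configurations $x^k$ satisfying the first and third assertions. The sets $\{x_2^k,\ldots,x_N^k\}$ form a family $\mathcal A_0$ with $\|\mu_{\mathcal A_0}-\rho\|_*\le6\bar\varrho$.

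\emph{Relabeling.} We split any family $\mathcal A$ of size $n\ge2$ into two families. If $n$ is even, group each $A_k$ into pairs and select one point from every pair. If $n$ is odd, select one point from each $A_k$. In both cases make the selection by Lemma \ref{lem:BF}, with uniform probabilities, zero cost, and the vector $\varrho_k\Phi(\delta_y)$ for a point $y\in A_k$. The selected points form one new family and the remaining points form the other. Each new family $\mathcal A'$, of size $n'$, satisfies
\[
\|\mu_{\mathcal A'}-\mu_{\mathcal A}\|_*\le6\bar\varrho/n'.
\]

Starting from $\mathcal A_0$, continue until there are $N-1$ families of size one. Along any branch the size is at least halved in every two steps, so the sum of the numbers $1/n'$ is at most $4$. Each final family is therefore within $30\bar\varrho$ of $\rho$ in $\|\cdot\|_*$. Number these families $2,\ldots,N$, and permute the coordinates of each $x^k$ accordingly. The configurations stay in $\Gamma$, and the first and third assertions are unaffected.

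\emph{Local correction.} Since $\bar\varrho\le qNh^d$, Lemma \ref{lem:Winf} gives $W_\infty(\sum_k\varrho_k\delta_{x_i^k},\rho)\le Ch$ for each $i\ge2$. Also $W_\infty(\rho,\rho_h)\le h$. Composing the two couplings gives $Y_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $C_4\ge1$. Put $r:=C_4h$, and choose $C_0$ so large that $r\le\delta/8$ and $\beta/\bar\varrho\ge1/\delta$. In the description of section \ref{subsec:prob}, each pair then costs at least $G_\delta(\bd_{l_i}-\bd_{l_j})$. By \eqref{eq:trunc}, $E_\beta\ge L_h$. By \eqref{eq:excess}, $E_\LP\ge L_h$.

Apply Lemma \ref{lem:select} with $\omega=\omega_r$. Given $l_1=k$, the random configuration $y=(\bd_{l_1},\ldots,\bd_{l_N})$ satisfies $\max_i|y_i-x_i^k|\le r$. It has no collisions, because $2r<\delta$. Lemma \ref{lem:second} (i) and \eqref{eq:excess} give
\[
E_\infty\le L_h+\frac1N\sum_k\varrho_k\sum_i\omega_r(x_i^k)\le L_h+CN\ell^{-3}h^2.
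\]
Both $E_\beta$ and $E_\LP$ lie between $L_h$ and $E_\infty$. Lemma \ref{lem:second} (ii) and the identity $N\ell^{-3}h^2=N^{1+1/d}(h/\ell)^2$ complete the proof.
\end{proof}

\section{Sharpness and the gap to the linear program}\label{app:3d}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $s:=K^{-1/3}$ and $v:=G*\mathbf 1_\Omega$. Average the expression in braces in \eqref{eq:jellium} over any plan with marginals $\rho_h/N$. Since $\int(G*\rho)\dd\rho=2D$, we obtain
\[
E_\LP-E^\star\ge N^2\Big(\sum_ks^3v(\bd_k)-\int_\Omega v\Big)-o(N^{4/3}).
\]

Inside $\Omega$ we have $\Delta v=-4\pi$. At a point $z$ at distance $t$ from $\partial\Omega$, we also have $|\nabla^3v(z)|\le C/t$. Indeed, the ball $B_t(z)$ generates a quadratic potential in its interior, and the rest of $\Omega$ contributes at most $C\int_{|y|>t}|y|^{-4}\dd y$. For a cube at distance $t\ge s$ from the boundary, Taylor's formula gives
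\[
v(\bd_k)-s^{-3}\int_{e_k}v=-\frac{s^2}{24}\Delta v(\bd_k)+O(s^3/t)=\frac\pi6s^2+O(s^3/t).
\]
Weighted by volume, these remainders sum to $O(s^3\log(1/s))$. The other cubes have total volume $O(s)$. On each of them the left-hand side is $O(s^{3/2})$, since $v\in C^{1,1/2}(\R^3)$. Hence
\[
\sum_ks^3v(\bd_k)-\int_\Omega v=\frac\pi6s^2+O(s^{5/2}).
\]
Finally, $N^2s^2=N^{4/3}(N/K)^{2/3}$, and $N/K$ is bounded away from zero.
\end{proof}

For Theorem \ref{thm:gap} we need a rounding form of the Koml\'os bound. It follows by the digit-by-digit method of \cite{LSV}, with pairing to preserve cardinalities as in \cite{Doe}.

\begin{lemma}\label{lem:komlos}
Let finitely many indices $s$ carry weights $t_s\ge0$, costs $\phi_s\in\R$, and vectors $v_s$ with $\|v_s\|_2\le L$. Suppose that the indices are divided into classes, each with integer total weight. Then there are integers $\hat t_s\ge0$ with the same class totals such that
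\[
\Big\|\sum_s(\hat t_s-t_s)v_s\Big\|_\infty\le16L,\qquad\sum_s\hat t_s\phi_s\le\sum_st_s\phi_s.
\]
\end{lemma}

\begin{proof}
Suppose first that all $2^nt_s$ are integers, for some $n\ge1$. In each class an even number of these integers are odd. Pair the corresponding indices, and apply the Koml\'os bound to the differences $v_s-v_{s'}$ of the pairs. In each pair, add $2^{-n}$ to one weight and subtract it from the other, according to the signs obtained. Reverse all signs if necessary so that the cost does not increase. The new weights are nonnegative multiples of $2^{1-n}$, and the weighted sum of vectors has changed by at most $2^{-n}\cdot6\sqrt{2\pi}L$ in the maximum norm. Repeating this gives the claim.

In general, approximate $t$ by dyadic weights with the same class totals. There are finitely many candidates for $\hat t$, so one of them works in the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
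We take most of the $K$ configurations from the linear program and leave them unchanged. The rest are taken from $\Gamma$ and moved to fill the remaining capacity of the sites.

Let $C_5\ge1$ be a constant fixed below. If $N\le4C_5^2$, the claim follows from Theorem \ref{thm:main}. Otherwise put
\[
K_2:=\lceil C_5K/\sqrt N\rceil,\qquad K_1:=K-K_2.
\]
Since $K\ge h^{-3}\ge N$, we have $K_2/K\le2C_5/\sqrt N<1$. Let $r:=C_6h$, with $C_6\ge1$ also fixed below, and take $C_0$ so large that $r\le\delta/8$.

\emph{Step 1: rounding.} We apply Lemma \ref{lem:komlos} with two classes, whose vectors occupy disjoint blocks of coordinates.

The first class consists of the configurations of an optimal plan for $E_\LP$. Each is a set $S$ of $N$ distinct sites. Its weight is $K_1$ times its probability, its cost is $g(S)$, and its vector is
\[
\big(\mathbf 1_S,\Phi(\tilde\nu_S)\big),\qquad\tilde\nu_S:=\frac KN\sum_{k\in S}\rho|_{e_k}.
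\]
Each site is occupied with probability $N/K$, so $\tilde\nu_S$ has mean $\rho$.

For the second class, $\Phi(\nu_x)$ takes finitely many values as $x$ ranges over $\Gamma$. For each value of positive probability, choose a representative $x$ whose cost $\sum_i\omega_r(x_i)$ is at most its conditional mean. Its weight is $K_2$ times that probability, and its vector is $\Phi(\nu_x)$.

For $Q\in\calD_j$ we have $\tilde\nu_S(Q)\le qK|Q|\le q^28^j$. Also $\nu_x(Q)\le8^j$, because a cube of $\calD_0$ has diameter less than $\delta$. Both measures have mass $N$. So all vectors have squared Euclidean norm at most
\[
N+CN\sum_{j\ge0}(8/9)^j\le CN.
\]
Lemma \ref{lem:komlos} yields $K_1$ configurations of the first class and $K_2$ of the second, counted with multiplicity. All coordinate errors are at most $C\sqrt N$, with $C$ independent of $C_5$ and $C_6$. The total cost is at most
\begin{equation}\label{eq:cost}
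K_1(E_\LP-L_h)+K_2\int\omega_r\dd\rho.
\end{equation}

\emph{Step 2: filling the sites.} Each site $k$ occurs at most $K_1N/K+C\sqrt N\le N-(C_5-C)\sqrt N$ times in the chosen configurations of the first class. Fix $C_5\ge C$. Then site $k$ occurs $N-n_k$ times, for integers $n_k\ge0$ with $\sum_kn_k=NK_2$. Consider
\[
\mu':=\frac1{K_2}\sum_kn_k\frac KN\rho|_{e_k}=\frac1{K_2}\Big(K\rho-\sum_{\text{chosen }S}\tilde\nu_S\Big),\qquad\mu'':=\frac1{K_2}\sum_{\text{chosen }x}\nu_x.
\]
Both are nonnegative measures of mass $N$. Their distances from $\rho$ in $\|\cdot\|_*$ are at most $C\sqrt N/K_2\le CN/K\le CNh^3$. Apply Lemma \ref{lem:Winf} to both, and move the mass of $\mu'$ in each element to its barycenter. This gives
\[
W_\infty\Big(\sum_kn_k\delta_{\bd_k},\sum_{\text{chosen }x}\nu_x\Big)\le Ch,
\]
with $C$ independent of $C_6$. Fix $C_6\ge C$.

Both measures in this display are sums of $NK_2$ unit masses. By Birkhoff's theorem they can be matched bijectively with displacements at most $r$. Move the electrons of the second class along this matching. No collisions occur, and by Lemma \ref{lem:second} (i) the value of $g$ at each moved configuration is at most the cost assigned to it.

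\emph{Step 3: assigning labels.} We now have $K$ configurations that use every site exactly $N$ times. Such a collection is a Monge plan up to labels; compare \cite{FV}. Indeed, the incidence graph between configurations and sites is bipartite and $N$-regular, so it is a union of $N$ disjoint perfect matchings. Use the first matching to index the configurations by sites. The others define permutation matrices which, multiplied by $N/K$, form a collision-free feasible point of \eqref{eq:ML}. By \eqref{eq:excess}, \eqref{eq:cost}, and $E_\LP\ge L_h$,
\[
E_\infty\le L_h+\frac{K_1}K(E_\LP-L_h)+\frac{K_2}K\,CN^2h^2\le E_\LP+CN^{3/2}h^2.
\]
Since $h^3\le q/K$, this is the asserted bound.
\end{proof}

\section{Accuracy on sampled supports}\label{app:sample}

\begin{lemma}\label{lem:hall}
Let $\mathbf a$ and $\mathbf b$ be vectors of length at most $K$, with entries in $[0,1]$ and a common sum $t$. Retain each pair of indices independently with probability at least $p$. If $pt\ge40\log(eK)$, then with probability at least $1-K^{-3}$ some matrix in $\calU(\mathbf a,\mathbf b)$ is supported on the retained pairs.
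\end{lemma}

\begin{proof}
Suppose that there is no such matrix. By the max-flow min-cut theorem, there are nonempty sets $S$ of rows and $T$ of columns with $\mathbf a(S)+\mathbf b(T)>t$ and no retained pair in $S\times T$. At the price of a factor $2$ in probability, we may assume that $\mathbf a(S)\ge t/2$. Let $I_k$ indicate that row $k$ has a retained entry in $T$. Then
\[
X_T:=\sum_ka_kI_k\le t-\mathbf a(S)\le\min\{|T|,t/2\}.
\]

Fix $T$, and put $n:=|T|$ and $s:=pn$. The $I_k$ are independent, and $\PP(I_k=0)\le e^{-s}$. Since $a_k\le1$, Jensen's inequality gives
\[
\E\,e^{-(1+s)a_kI_k}\le\big(e^{-s}+(1-e^{-s})e^{-1-s}\big)^{a_k}\le e^{-(1-1/e)sa_k}.
\]
By Markov's inequality,
\[
\PP\big(X_T\le\min\{n,t/2\}\big)\le\exp\big(n+st/2-(1-1/e)st\big)\le e^{n(1-pt/8)}.
\]
There are at most $K^n$ sets $T$ of size $n$. The failure probability is therefore at most $2\sum_{n\ge1}(eK)^{-4n}\le K^{-3}$.
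\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
We have $h\le H$ and $\widehat E_\beta\ge E_\beta$, so Theorem \ref{thm:main} gives the lower bound.

For the upper bound, divide $\Omega$ into dyadic cubes of side $H'\in[C_7H,2C_7H]$, with $C_7$ large. Put $r:=C_4h+2H'$, and take $C_0$ so large that $r\le\delta/8$. Before sampling, apply Lemma \ref{lem:select} with $\omega=\omega_r$.

Group the columns according to the cube containing their barycenter. Each group has mass at least $(N/q)(H'-2h)^d$. In particular, there are at most $K$ groups. For one block $Y_i$ and one group, take the submatrix formed by those columns and divide it by $qNh^d$. Its row and column sums lie in $[0,1]$. Its total mass $t$ satisfies
\[
pt\ge pq^{-2}(H'/h-2)^d\ge40\log(eK)
\]
if $C_7$ is large enough. By Lemma \ref{lem:hall}, except with probability $K^{-3}$, the submatrix can be replaced by one with the same row and column sums that uses only retained entries. Since $N\le K$, all replacements succeed with probability at least $1-1/K$.

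The new blocks lie in $\calU(\brho,\brho)$. Row $k$ of a new block has mass in a group only if the old row did. So the new $(Y_i)_{kl}$ is positive only if $|\bd_l-x_i^k|\le C_4h+\sqrt d\,H'\le r$. As in the proof of Theorem \ref{thm:main}, there are no collisions, and
\[
\widehat E_\beta\le L_h+\int\omega_r\dd\rho\le E^\star+CN\ell^{-3}H^2.\qedhere
\]
\end{proof}

\end{document}
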